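# List Update with Prediction by Merging Two Lists

Claude

*Autonomous unpublished manuscript*

## Abstract

Azar, Lewkowicz and Suriyanarayana gave a randomized List Update algorithm whose cost is at most $1+\epsilon$ times the cost of following a prediction. Its robustness is $O(1/\epsilon^2)$ if the prediction makes only free swaps, and $O(1/\epsilon^4)$ if the prediction also makes at most $OPT$ paid swaps.

We give one short, self-contained proof of both results. Our algorithm interleaves two full lists and keeps the first copy of each element. It is $O(1/\epsilon^2)$-robust in both cases, and it needs no randomness in the first. A small variation removes the limit on paid swaps.

## Introduction

In the **List Update** problem, an algorithm keeps $n$ elements in a list and serves a sequence $\sigma$ of requests online. Accessing the element at position $i$ costs $i$. Right after the access, the element may be moved towards the front at no charge, and each step of this move is a *free swap*. Any other exchange of two consecutive elements is a *paid swap* and costs 1.

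Azar, Lewkowicz and Suriyanarayana (2025), henceforth ALS, studied this problem with a prediction. They showed that an algorithm can nearly match the cost of a good prediction and remain competitive under a bad one. This paper gives a simpler proof of that theorem.

### The Prediction and the Measurement

We use the model of ALS. The prediction is a list update algorithm $PRED$ whose moves are revealed online. The requests and the moves of $PRED$ do not depend on our random choices, and all algorithms start from the same list. We write $A(\sigma)$ for the cost of an algorithm $A$, and $OPT(\sigma)$ for the optimal offline cost.

**Definition 0.1.** An algorithm $ALG$ is *$\beta$-smooth* if $\mathbb{E}[ALG(\sigma)]\le\beta\cdot PRED(\sigma)$ always holds. It is *$\alpha$-robust* if $\mathbb{E}[ALG(\sigma)]\le\alpha\cdot OPT(\sigma)$ always holds. No additive constant is allowed.

### Our Results

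Let $S$ be the number of paid swaps made by $PRED$. Our main result, Theorem 0.5, is an algorithm with

$$\mathbb{E}[ALG(\sigma)]\le\min\Big\{(1+4\epsilon)\,PRED(\sigma),\ \frac{3}{\epsilon^2}\,OPT(\sigma)+3S\Big\}.$$

The algorithm differs from that of ALS, and it attains both of their guarantees.

- If $S=0$, it is $(1+4\epsilon)$-smooth and $3/\epsilon^2$-robust, and it can be run deterministically. Theorem 0.7 of ALS gives $1+6\epsilon$ and $3/\epsilon^2$ with randomization.
- If $S\le OPT(\sigma)$, then after rescaling $\epsilon$ it is $(1+\epsilon)$-smooth and $O(1/\epsilon^2)$-robust. Theorem 0.18 of ALS, their main theorem, gives robustness $O(1/\epsilon^4)$.

ALS maintain two inequalities for every element and restore them by two correction loops. For paid swaps they add a transformation that makes $PRED$ lazy, a procedure that reorders up to three elements, and a second analysis. We need none of these, for two reasons.

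First, we keep *two copies* of each element in a fixed pattern. One copy follows $PRED$, and the other follows an auxiliary list. The pattern alone bounds the access cost, and restoring it costs one swap for each swap that disturbed it.

Second, when we access an element at position $x$, we move it only $\lfloor\epsilon^2x\rfloor$ steps in the auxiliary list. Each step costs us at most $1/\epsilon$, so the overhead is at most $\epsilon x$. On the other hand, a list that changes only by free swaps can undergo at most $2\,OPT(\sigma)$ of them. Hence the positions $x$ sum to $O(OPT(\sigma)/\epsilon^2)$.

### Previous Work

Sleator and Tarjan (1985) proved that Move to Front (MTF) is 2-competitive by counting inversions. They also analyzed rules that move the requested element a fixed fraction of the way to the front. Our auxiliary list follows a relative of these rules, and Lemma 0.7 is their inversion argument, stated as a bound on free swaps. Reingold and Westbrook (1996) observed that free swaps can be replaced, at equal cost, by paid swaps made before the access. We use this idea in Theorem 0.8.

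General methods for combining online algorithms switch between them over time. They lose either a constant factor or an additive term that depends on the diameter of the state space (Blum and Burch 2000; Antoniadis et al. 2020). They therefore do not give $(1+\epsilon)$-smoothness in the sense of Definition 0.1.

The closest work is ALS, and we know of no other proof of their theorem. Our comparison is with the proceedings version, which defers most proofs to a full version that we have not seen. The idea of inserting an element of a competitive list once every $1/\epsilon$ positions is theirs. They consider it for MTF and for a randomized variant of MTF, and set it aside as too expensive. The bounds in Lemma 0.3 also have counterparts in their analysis. What makes the idea work here is that the auxiliary list moves in proportion to the access cost of the *combined* list. Our random offset is a use of the standard shifting technique (Hochbaum and Maass 1985).

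## The Algorithm

As in ALS, we take $\epsilon=1/k$ for an integer $k\ge2$. For $k=2$, MTF already satisfies both of our theorems, since it pays at most $2\,OPT(\sigma)\le 2\,PRED(\sigma)$. (This is Lemma 0.7 applied to MTF.) From now on $k\ge3$.

### The Algorithm and the Invariant

At the start, $ALG$ draws an offset $r$ uniformly from $\{0,\dots,k-1\}$. This is its only random choice. It keeps in memory a *blue* list, which equals the list of $PRED$, and an auxiliary *red* list. Both start as the initial list. It also keeps a sequence $M$ of length $2n$, containing one blue copy and one red copy of each element.

**Definition 0.2.** The *invariant* holds if:

- the copies of each color appear in $M$ in the order of the list of that color, and
- for every $j$, exactly $\min\{n,\,jk+r\}$ blue copies precede the $j$-th red copy.

The actual list of $ALG$ is, at all times, **$M$ with the second copy of each element deleted**. For example, let $k=3$ and $r=0$, and write red copies in capitals. The lists $abcdefg$ and $GABCDEF$ give

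$$M=a\,b\,c\,G\,d\,e\,f\,A\,g\,B\,C\,D\,E\,F,$$

so the list of $ALG$ is $abcgdef$. We initialize $M$ according to the invariant. Both colors then have the initial order, so the list of $ALG$ is the initial list.

A swap of two consecutive copies in $M$ changes the list of $ALG$ only if both are first copies. In that case it swaps the same two elements, which are consecutive there as well. Thus **a swap in $M$ costs $ALG$ at most 1**. Moreover, moving copies of the requested element forward right after the access is **free**.

Let $x_e$, $y_e$ and $z_e$ be the positions of an element $e$ in the list of $ALG$, the blue list and the red list, respectively.

**Lemma 0.3.** *If the invariant holds, then $x_e\le(1+\epsilon)y_e$ and $x_e\le 2kz_e$.*

*Proof.* The position $x_e$ is at most the position in $M$ of either copy of $e$. The $j$-th red copy precedes the blue copy of $e$ only if $jk+r<y_e$, so at most $\epsilon y_e$ red copies do. The red copy of $e$ has position at most $z_e+z_ek+r\le2kz_e$. □

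The algorithm changes $M$ by two operations.

- To **advance** a copy by $d$, swap it forward in $M$ until it has passed $d$ copies of its own color. The element thereby moves $d$ steps forward in the list of that color. A swap with a copy of the other color is called a *crossing*.
- To **repair**, go through the crossings made since the last repair in reverse order. For each, swap the copies that now occupy the two positions where it took place.

---

**Algorithm 1**

**Upon a paid swap of $PRED$**, which moves an element $f$ one step forward:

1. Advance the blue copy of $f$ by 1.
2. Repair.

**Upon a request for $e$**, which $PRED$ accesses and moves $a\ge0$ steps forward for free:

1. Access $e$ at its position $x_e$, and let $d=\lfloor\epsilon^2x_e\rfloor$.
2. Advance the blue copy of $e$ by $a$ and the red copy of $e$ by $d$, starting with the copy that comes first in $M$.
3. Repair.

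---

**Lemma 0.4.** *Algorithm 1 is well defined, and the invariant holds after every repair.*

*Proof.* Suppose the invariant holds before an event. For a request, Lemma 0.3 gives $d\le2\epsilon z_e<z_e$, so the red copy can be advanced by $d$.

Only crossings change the pattern of colors in $M$. The repair undoes these changes one by one, so it restores the pattern. Each of its swaps exchanges copies of different colors, so it preserves the order within each color. □

### Smoothness and Robustness Analysis

We now prove the main theorem.

**Theorem 0.5.** *If $PRED$ makes $S$ paid swaps on $\sigma$, then*

$$\mathbb{E}[ALG(\sigma)]\le(1+4\epsilon)\,PRED(\sigma)\qquad\text{and}\qquad \mathbb{E}[ALG(\sigma)]\le\frac{3}{\epsilon^2}\,OPT(\sigma)+3S.$$

*If $S=0$, both bounds hold for every fixed offset $r$.*

We need two lemmas. The first bounds the cost of a single event, with all positions measured before the event.

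**Lemma 0.6.** *A paid swap of $PRED$ costs $ALG$ at most $1+2\epsilon$ in expectation. For every $r$, a request for $e$ costs $ALG$ at most*

$$x_e+kd+\min\{a,\epsilon y_e\}\ \le\ (1+\epsilon)x_e+\min\{a,\epsilon y_e\}.$$

*Proof.* Between the $i$-th and the $(i+1)$-st blue copies there is one red copy if $i\in\{k+r,2k+r,\dots\}$, and none otherwise.

A paid swap of blue positions $i$ and $i+1$ therefore takes one swap in $M$, plus one crossing and one repair swap if $i$ lies in this set. Since $i$ does not depend on $r$, the latter has probability at most $\epsilon$.

On a request, Step 1 costs $x_e$, Step 2 is free, and Step 3 costs at most the number of crossings. Consider each advance as if it were made alone. The blue advance makes at most $a$ crossings. It also makes at most $\epsilon y_e$ crossings, since at most that many red copies precede the blue copy of $e$. The red advance makes at most $kd\le\epsilon x_e$ crossings, since at most $k$ blue copies separate consecutive red copies.

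Finally, advancing the earlier copy first adds no crossing for the later one. Indeed, by moving forward the earlier copy may leave the stretch that the later copy has to pass, but it cannot enter it. □

The second lemma says that free swaps are scarce, however they are chosen.

**Lemma 0.7.** *If any algorithm $A$ serves a sequence $\sigma$ of $m$ requests using $F_A$ free swaps and $S_A$ paid swaps, then*

$$F_A+m\le2\,OPT(\sigma)+S_A.$$

*Proof.* Let $\Phi$ be the number of pairs that the lists of $A$ and $OPT$ order differently. A paid swap by either algorithm raises $\Phi$ by at most 1.

Consider a request for $e$ on which $OPT$ accesses $e$ at position $q$ and moves it to position $q'\le q$, while $A$ makes $t$ free swaps. Let $OPT$ move first. This raises $\Phi$ by at most $q-q'$. Each of the $t$ swaps of $A$ then lowers $\Phi$ by 1, except for at most $q'-1$ of them, which raise it by 1. In total,

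$$\Delta\Phi\le(q-q')+2(q'-1)-t\le2q-(t+1).$$

Since $\Phi$ starts at 0 and is never negative, summing over all events gives $0\le2\,OPT(\sigma)+S_A-(F_A+m)$. □

*Proof of Theorem 0.5.* For smoothness, we compare the costs event by event using Lemma 0.6. On a paid swap, $PRED$ pays 1 and $ALG$ pays at most $1+2\epsilon$ in expectation. On a request, $PRED$ pays $y_e$. By Lemma 0.3, $ALG$ pays at most

$$(1+\epsilon)^2y_e+\epsilon y_e\le(1+4\epsilon)y_e.$$

For robustness, we apply Lemma 0.7 twice, with all sums taken over the requests. For every fixed $r$, the red list is the list of an algorithm that makes only free swaps. Since $x_e<k^2(d+1)$,

$$\sum x_e\le k^2\sum(d+1)\le2k^2\,OPT(\sigma).$$

Applied to $PRED$, the lemma gives $\sum a\le2\,OPT(\sigma)+S$. Hence, by Lemma 0.6,

$$\begin{aligned}\mathbb{E}[ALG(\sigma)]&\le(1+\epsilon)\,\mathbb{E}\Big[\sum x_e\Big]+\sum a+(1+2\epsilon)S\\&\le(2k^2+2k+2)\,OPT(\sigma)+(2+2\epsilon)S.\end{aligned}$$

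As $k\ge3$, this is at most $3k^2\,OPT(\sigma)+3S$.

The randomness of $r$ was used only for the paid swaps of $PRED$. So if $S=0$, both bounds hold for every $r$. □

In particular, given $\eta\in(0,1]$, take $k=\lceil4/\eta\rceil\le 5/\eta$. The algorithm is then $(1+\eta)$-smooth, and it is $(75/\eta^2+3)$-robust whenever $S\le OPT(\sigma)$. This completes the proof of the main theorem of ALS, with exponent 2 in place of 4.

### The Case of Unrestricted Paid Swaps

This subsection is an extension and is not needed for the proof above. We remove the term $3S$ by letting the blue list lag behind $PRED$. The modified algorithm $ALG'$ first sees how $PRED$ serves the current request, and may then make paid swaps before its own access. The model of ALS permits paid swaps at any time.

---

**Algorithm 2**

**Upon a request for $e$**, let $P$ be the list of $PRED$ after its access and free move, and let $p$ be the position of $e$ in $P$.

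1. Set $s=0$. **While** the blue list differs from $P$ and $s<k^2z_e$: take the first two consecutive elements of the blue list that $P$ orders the other way, advance the blue copy of the later one by 1, repair, and increase $s$ by 1.
2. Access $e$, and let $c=\min\{s+p,\ k^2z_e\}$.
3. Advance the red copy of $e$ by $d=\lceil\epsilon^2c\rceil-1$, and repair.

---

**Theorem 0.8.** *For every prediction and every $\sigma$,*

$$\mathbb{E}[ALG'(\sigma)]\le(1+5\epsilon)\cdot\min\Big\{PRED(\sigma),\ \frac{2}{\epsilon^2}\,OPT(\sigma)\Big\}.$$

*Proof.* We have $0\le d<z_e$, and the invariant is maintained as in Lemma 0.4. The blue and red lists, and hence $s$, $c$ and $d$, do not depend on $r$. The counts in Lemma 0.6 thus show that Step 1 costs at most $(1+2\epsilon)s$ in expectation, and that Step 3 costs at most $kd\le\epsilon c$. We bound the access cost by Lemma 0.3.

- If $s+p<k^2z_e$, then $c=s+p$ and the loop ended with the blue list equal to $P$. The access costs at most $(1+\epsilon)p$.
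- Otherwise $c=k^2z_e\ge s$. The access costs at most $2kz_e=2\epsilon c$.

In both cases the request costs at most $(1+5\epsilon)c$ in expectation, so it remains to bound $\sum c$.

Lemma 0.7 for the red list gives $\sum c\le k^2\sum(d+1)\le2k^2\,OPT(\sigma)$.

Now let $PRED$ make $F$ free swaps and $S$ paid swaps. Count the pairs that the blue list and the list of $PRED$ order differently. This number starts at 0, rises by at most 1 with each swap of $PRED$, and falls by 1 with each iteration of Step 1. Therefore $\sum s\le F+S$. The total access cost of $PRED$ is $\sum p+F$, so

$$\sum c\le\sum(s+p)\le PRED(\sigma).\qquad\square$$

## Discussion and Open Problems

A fixed interleaving of two lists suffices for $(1+\epsilon)$-smoothness and $O(1/\epsilon^2)$-robustness, with or without paid swaps in the prediction. ALS asked for a deterministic $(1+\epsilon)$-smooth algorithm with robustness polynomial in $1/\epsilon$. Theorem 0.5 provides one when the prediction makes only free swaps. We leave two questions unanswered.

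- What is the optimal robustness? The lower bounds of ALS are $\Omega(1/\epsilon)$ for deterministic algorithms and, when accessing position $i$ costs $i-1$, $\Omega(\log(1/\epsilon))$ for randomized ones.
- Can the bounds of Theorem 0.8 be attained without the random offset?
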